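# Computable Epistemic Functions

Claude

*Autonomous unpublished manuscript*

**A Complete Calculus of Learning Programs for Finite S5 and KD45 States**

**Abstract.** Ardeshir and Ramezanian asked how epistemic functions can be generated in the style of recursion theory, and gave an answer for the functions induced by finite action models. We give an answer for all computable functions on finite $S5$ and $KD45$ states, over finitely many atoms and finitely many agents, at least two. Call a partial function a *computable epistemic function* if a Turing machine computes it, it respects bisimilarity, and each value is a refinement of the argument. We prove that these are exactly the functions obtained from tests and action models by composition, case distinction and recursion. Tests and preconditions may use common knowledge and may call programs. The programs change no facts and use no auxiliary atoms, and one occurrence of the recursion operator suffices. Functions from $S5$ states to $S5$ states need only $S5$ actions, while for $KD45$ arguments we use $K45$ actions. We also show that iteration cannot replace recursion in the $S5$ theorem, and that completeness fails on the class of all $K45$ states.

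## 1 Introduction

The partial recursive functions have two independent descriptions. One says which functions a machine can compute, and the other builds functions from a few simple ones. Recursion theory rests on the agreement of the two.

Ardeshir and Ramezanian [1] proposed to treat *epistemic functions*, which send epistemic states to epistemic states, in the same way. Starting from van Ditmarsch's learning operator [10], they built a calculus of learning programs that describes the finite $K45$ action models of Baltag, Moss and Solecki [4]. They also suggested that recursion, under a functional semantics, should lead beyond action models [1, Section 5.2.1].

A finite action model is a finite-state device. For instance, it can enlarge a state by a constant factor only. So the analogy with recursion theory leaves the following question open.

> Can every information change that a Turing machine can compute be carried out by a program made of tests and learning actions?

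An action that changes no facts respects bisimilarity and produces a *refinement* of its argument [9]. We prove that on finite $S5$ states and on finite $KD45$ states these two constraints and computability are the only ones (Theorems 4.4 and 4.5). The sets of atoms and agents are finite, and there are at least two agents. Our programs have composition, case distinction and recursion, and their tests may use common knowledge and call programs. As in Kleene's normal form theorem, a single $\mu$ is enough.

It is known that action models can simulate machines on specially prepared states [2, 13]. Here the argument is an arbitrary state, which the program has to read and transform. That state is also its only data storage, although it has no blank part, its valuation cannot be altered, and what the agents learn cannot in general be taken back. The proof has three ingredients.

1. Two truthful actions store a bit in any nontrivial $S5$ state, and one public announcement restores the state exactly.
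2. With this stack, recursion through tests expresses every computable bisimulation-invariant property.
3. Actions of bounded size split the agents' information cells in such a way that the whole history of splittings can be read from the result.

Section 2 defines computable epistemic functions. Section 3 introduces the programs and the stack. Section 4 contains the main theorems and two limits on them. Section 5 discusses related and further work. The longer proofs are in the Appendix.

## 2 Backgrounds

### 2.1 States and Action Models

Fix a finite set $A$ of at least two agents and a finite nonempty set $P$ of atoms. A *model* is a finite Kripke model whose relations $\rightharpoonup_a$ are transitive and Euclidean ($K45$). Writing $R_a(w)$ for the set of $a$-successors of $w$, this means
$$w'\in R_a(w)\ \Longrightarrow\ R_a(w')=R_a(w). \tag{1}$$
A model is $KD45$ if its relations are also serial, and $S5$ if they are also reflexive. A *state* $(M,w)$ is a model with an actual world. Worlds not reachable from the actual one are always discarded. Bisimilarity is written $\simeq$. Submodels are induced submodels. A *homomorphism* preserves the relations and the valuation of each world, and also the actual world in the case of states.

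An *action model* $N$ is a finite $K45$ frame of events, with a precondition $pre(e)$ for each event $e$. The update $M*N$ consists of the pairs $(w,e)$ such that $pre(e)$ holds at $w$. Its relations are defined coordinatewise, and $(w,e)$ has the valuation of $w$. The one-event $S5$ action model with precondition $\varphi$ is the *public announcement* of $\varphi$.

In an $S5$ model, an *$a$-cell* is an equivalence class of agent $a$. Cells of different agents count as different. Two distinct worlds in a common cell are *neighbours*. The model is *constant* if all its worlds have the same valuation. The *depth* of a world is its distance to the nearest world with a different valuation, or $\infty$ if there is none.

A *plain* formula is built from $\top$ and atoms by $\neg$, $\wedge$, $K_a$ and $C$. Here $C\varphi$ says that $\varphi$ holds at every reachable world, including the present one. We write $\hat K_a$ for $\neg K_a\neg$. We use four standard facts.

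**(F1)** Every state is bisimilar to a *contracted* one, in which distinct worlds are not bisimilar. This contraction is computable and unique up to isomorphism. A contracted model has no nontrivial automorphism, so its worlds have a computable canonical numbering, namely the one that gives the least code. We make all choices in contracted models by this numbering.

**(F2)** In a contracted $S5$ model, a world is determined by its valuation and its cells.

**(F3)** Depth is invariant under bisimilarity. If $h$ is a homomorphism of $S5$ models, then the depth of $h(w)$ is at most that of $w$.

**(F4)** From a state $x$ one can compute a plain formula $\chi_x$ that holds exactly at the states bisimilar to $x$ (see [5]). Indeed, let $x=(M,w_0)$ be contracted, let $\delta_w$ define $w$ in $M$, and let $val_w$ describe its valuation. Take
$$\chi_x=\delta_{w_0}\wedge C\bigwedge_w\Big(\delta_w\to val_w\wedge\bigwedge_a\Big(\bigwedge_{u\in R_a(w)}\hat K_a\delta_u\ \wedge\ K_a\!\!\bigvee_{u\in R_a(w)}\!\!\delta_u\Big)\Big).$$

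### 2.2 Computable Epistemic Functions

**Definition 2.1** ([9, 6]). A state $(M',w')$ is a *refinement* of $(M,w)$ if some relation $Z$ containing $(w',w)$ has the following property. Whenever $u'Zu$, the two worlds have the same valuation, and for each agent $a$ every $a$-successor of $u'$ is $Z$-related to an $a$-successor of $u$.

**Lemma 2.2.** *From a state $x$ and a refinement $x'$ of $x$, one can compute a state $(Y,y_0)\simeq x'$ and a homomorphism from $(Y,y_0)$ to $x$. If $x$ and $x'$ are $S5$, so is $Y$.*

**Proof.** Compute the largest $Z$ by deleting violating pairs, and let $Y$ be $Z$ with the coordinatewise relations. The first projection is a bisimulation and the second is a homomorphism. $\dashv$

**Definition 2.3.** Let $\mathcal C$ be a class of states. A partial function $f$ from $\mathcal C$ to states is a *computable epistemic function* if

1. $f$ is partial computable;
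2. whenever $x\simeq x'$, the values $f(x)$ and $f(x')$ are bisimilar or both undefined;
3. $f(x)$ is a refinement of $x$ whenever it is defined.

**Example 2.4.** Fix a plain formula $\psi$. Contract the given state, and delete as few worlds as possible so that $\psi$ becomes true, breaking ties canonically. This is a computable epistemic function. It performs a least informative public announcement that achieves $\psi$, if there is one.

## 3 Functional Learning Programs

### 3.1 Syntax and Semantics

**Definition 3.1.** Formulas $\varphi$ and programs $\alpha$ are defined together:
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid C\varphi\mid\langle\alpha\rangle\varphi,$$
$$\alpha::=\ ?\varphi\mid(N,e)\mid\alpha;\alpha\mid\mathbf{if}\ \varphi\ \mathbf{then}\ \alpha\ \mathbf{else}\ \alpha\mid X\mid\mu X.\alpha .$$
Here $X$ is a program variable, and $(N,e)$ is a pointed action model whose preconditions are formulas. An *$S5$ program* is one in which all action models are $S5$.

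The steps $(N,e)$ are what the learning programs of [1] describe. In particular, $S5$ steps need only the recursion-free learning operators [1, Proposition 3.8]. In [1] the operator $\mu$ closes a cycle inside an action model. Here it is a recursive call on the current state.

**Definition 3.2.** At a state, a closed formula is true, is false, or diverges. A closed program returns a state, fails, or diverges. Evaluation follows the rules below, and it diverges unless it is completed in finitely many steps.

- $\top$, atoms and negation are evaluated as usual. In $\varphi\wedge\psi$, the formula $\psi$ is evaluated only if $\varphi$ is true.
- $K_a\varphi$ evaluates $\varphi$ at all $a$-successors, and $C\varphi$ evaluates it at all reachable worlds. The result is true if all the values are true.
- $\langle\alpha\rangle\varphi$ is false if $\alpha$ fails. If $\alpha$ returns a state, it has the value of $\varphi$ there.
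- $?\varphi$ returns the state unchanged if $\varphi$ is true, and fails if it is false.
- $(N,e)$ evaluates all its preconditions at all worlds of $(M,w)$. It returns $(M*N,(w,e))$ if $pre(e)$ is true at $w$, and fails otherwise.
- $\alpha;\beta$ runs $\beta$ on the result of $\alpha$, and fails if either fails. A conditional runs the branch selected by its test.
- $\mu X.\alpha$ runs $\alpha[\mu X.\alpha/X]$.

A program *computes* $f$ on $\mathcal C$ if, for each $x\in\mathcal C$, it returns a state exactly when $f(x)$ is defined, and that state is bisimilar to $f(x)$.

The derived connectives $\vee$ and $\to$ also evaluate their second argument only when needed. We write recursive programs as finite systems of equations, which are turned into nested $\mu$-terms in the usual way. A recursive formula $\Theta=\varphi(\Theta)$ stands for $\langle\mu X.?\varphi(\langle X\rangle\top)\rangle\top$. The loop $\mathbf{while}\ \varphi\ \mathbf{do}\ \alpha$ is $\mu X.\,\mathbf{if}\ \varphi\ \mathbf{then}\ (\alpha;X)\ \mathbf{else}\ ?\top$, and $\alpha^r$ is $\alpha$ repeated $r$ times.

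**Proposition 3.3.** *Every closed program computes a computable epistemic function. An $S5$ program sends $S5$ states to $S5$ states.*

**Proof.** Definition 3.2 is an algorithm. If two states are bisimilar, each world of either is bisimilar to a world of the other. By induction on a terminating evaluation at one of them, the evaluation at the other terminates with the same or a bisimilar result. Each update projects homomorphically to its argument, so the result is a refinement. Updates with $S5$ action models preserve $S5$. $\dashv$

We may therefore replace a state by a bisimilar one at any point of a computation.

### 3.2 Storing a Bit by Learning

The following notion lets us treat knowledge and belief in one proof.

**Definition 3.4.** Fix disjoint finite sets of atoms $P_1$ and $P_2\ne\emptyset$. A *product state* has the form $(M\times F,(w,g))$, where $M$ is a $KD45$ model over $P_1$ and $F$ is a connected nonconstant $S5$ model over $P_2$. Relations are coordinatewise, and each atom is read in its own factor.

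For $S5$ states one takes $P_1=\emptyset$ and can ignore $M$. Since both factors are serial, each projection is a bisimulation for the atoms of its factor. Hence two product states are bisimilar exactly when their corresponding factors are, and a plain formula over $P_2$ depends on the second coordinate only. If the preconditions of $N$ depend on the second coordinate only, then $(M\times F)*N=M\times(F*N)$.

**Lemma 3.5.** *There are $\mu$-free $S5$ programs $\mathsf{push}_0$ and $\mathsf{push}_1$, and plain formulas $\mathsf{core}$ and $\mathsf{top}$, with the following properties for every product state $(M\times F,(w,g))$ and $i\in\{0,1\}$.*

1. *$\mathsf{push}_i$ returns $(M\times F^i,(w,g))$, where $F^i$ is a connected $S5$ model depending only on $F$ and $i$. It contains $F$ as a submodel, and it has a homomorphism onto $F$ that fixes $F$.*
2. *In $M\times F^i$, the formula $\mathsf{core}$ holds exactly at the worlds of $M\times F$. The formula $\mathsf{top}$ holds everywhere if $i=1$ and nowhere if $i=0$.*

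**Proof.** Given in the Appendix. $\dashv$

Let $\mathsf{pop}$ be the public announcement of $\mathsf{core}$. It undoes either push. Since the lemma applies again to $F^i$, every product state carries an unbounded stack.

## 4 Computing by Recursion

### 4.1 Computable Tests

**Proposition 4.1.** *Let $\theta$ be a partial computable, bisimulation-invariant function from product states to truth values. There is a formula, containing only $S5$ programs, that has the value $\theta(x)$ at each product state $x$ and diverges where $\theta$ is undefined.*

**Proof.** Given in the Appendix. $\dashv$

### 4.2 Building the Result

We can now use arbitrary computable preconditions. However, a program contains only finitely many frames of events, so a large result has to be built in many steps. The worlds made in one step must remain distinguishable in the next. The following lemma provides such a step.

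Let $E$ be the $S5$ frame on $\{0,\dots,5\}^A$ in which each agent observes her own coordinate. When $F$ is a submodel of an $S5$ model $F'$, we identify each cell of $F$ with the cell of $F'$ that extends it.

**Lemma 4.2.** *Let $F$ be a contracted, connected, nonconstant $S5$ model. Let $v$ be an $a$-cell with at least two worlds, and let $\varepsilon\in\{0,1\}$. One can compute a contracted connected $S5$ model $F'$, containing $F$ as a submodel, with the following properties.*

1. *$F'$ has a new $a$-cell $v'$. For each $g\in v$, it contains a world $g'$ that has the valuation of $g$ and lies in the $c$-cell of $g$ for every $c\ne a$.*
2. *The submodel $F$ and the bit $\varepsilon$ can be computed from $F'$ alone, invariantly under isomorphism.*
3. *$F'$ is isomorphic to an update of $F$ on the frame $E$, with computable sets of worlds as preconditions. Each $g\in F$ corresponds to $(g,\vec 0)$.*

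**Proof.** Given in the Appendix. $\dashv$

We say that $F'$ is obtained by *splitting* $v$ with the bit $\varepsilon$.

**Proposition 4.3.** *Every computable epistemic function $f$ on product states is computed by a program with a single occurrence of $\mu$. In its evaluation at a product state, all states before the final result are product states, and all actions before the final one are $S5$. If $P_1=\emptyset$ and the values of $f$ are $S5$, the program can be taken to be an $S5$ program.*

**Proof.** Given in the Appendix. $\dashv$

### 4.3 Two Main Theorems

Recall that states are finite, that $P$ and $A$ are finite, and that $|A|\ge2$.

**Theorem 4.4.** *For a partial function $f$ from $S5$ states to $S5$ states, the following are equivalent.*

1. *$f$ is a computable epistemic function.*
2. *$f$ is computed by an $S5$ program.*
3. *$f$ is computed by an $S5$ program with a single occurrence of $\mu$.*

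**Proof.** By Proposition 3.3 it suffices to derive 3 from 1. Nonconstant $S5$ states are product states with $P_1=\emptyset$ and $P_2=P$, so Proposition 4.3 handles them. Constant states are recognized by $\bigwedge_p(Cp\vee C\neg p)$. Up to bisimilarity there is one for each valuation, and it is its own only $S5$ refinement. On these states we run $?\psi$, where $\psi$ is the disjunction of the valuations at which $f$ is defined. $\dashv$

**Theorem 4.5.** *A partial function from $KD45$ states to $K45$ states is a computable epistemic function if and only if it is computed by a program. A single occurrence of $\mu$ suffices.*

**Proof.** Given in the Appendix. $\dashv$

So for functional programs, on these two classes of states, counting recursion operators gives no hierarchy beyond the first level. This contrasts with the hierarchy of [1, Section 4.2], which concerns descriptions of action models.

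**Corollary 4.6.**

1. *There is a single $S5$ program $U$ such that every computable epistemic function from nonconstant $S5$ states to $S5$ states is computed by $\mathsf{push}_0;\mathsf{push}_1^n;U$ for some $n$.*
2. *For each total computable $\gamma:\mathbb N\to\mathbb N$, some $S5$ program returns a state on every $S5$ state, and turns each contracted nonconstant state with $n$ worlds into a state whose contraction has more than $\gamma(n)$ worlds.*

**Proof.** Given in the Appendix. $\dashv$

For $\gamma(n)=n^2$, no finite action model has the effect in part 2. This confirms, for the semantics defined here, the expectation of [1] that functional recursion goes beyond action models.

### 4.4 Two Limits

Call a closed program *stratified* if every formula occurring in it is closed. Its tests may run other programs, but no recursion passes through a test or a precondition. A program that uses $\mu$ only for while-loops is stratified, however deeply the loops are nested in tests.

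**Theorem 4.7.** *No stratified $S5$ program computes the function on $S5$ states that returns its argument when the actual world has finite even depth, and is undefined otherwise.*

**Proof.** Given in the Appendix. $\dashv$

The *height* of a state is the supremum of the lengths of the paths in which consecutive steps belong to different agents. Every $KD45$ state has infinite height.

**Theorem 4.8.** *For every closed program, it is decidable whether it returns a state on a given state of finite height. Consequently, some computable epistemic function on the class of all $K45$ states is computed by no program.*

**Proof.** Given in the Appendix. $\dashv$

## 5 Concluding Remarks and Further Work

### 5.1 Related Works

Van Ditmarsch and French [9] showed that refinements of a finite state are obtained by executing action models (see also [6]). Their action model depends on the state and on the refinement. Theorems 4.4 and 4.5 make this uniform, since one program serves for any computable, bisimulation-invariant assignment of refinements to states.

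Hales [12] synthesizes an action model that achieves a given modal goal whenever this is possible. French, Hales and Tay [11] give a language with tests, choice, composition and learning that represents action models up to any given modal depth. Like the programs of [1], these constructions denote finite action models, so they cannot have the effects in Corollary 4.6(2).

The computational strength of repeated updates appears in the undecidability results of Miller and Moss [14] and of Aucher and Bolander [2]. Klein and Rendsvig [13] simulate Turing machines by $S5$ actions without factual change, on states that encode machine configurations. Such a simulation does not determine which functions of an arbitrary state can be computed. Theorem 4.7 shows that the difference matters: iteration, the looping construct of Baltag and Moss [3], can run these simulations, but $S5$ while-programs cannot compute the parity of a depth.

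The form of our main theorems, in which computability and invariance together characterize a language, comes from Chandra and Harel's theorem on database queries [8]. Their language has assignable variables, whereas here the storage has to be made by learning. Otto [16] used canonical contractions to capture the bisimulation-invariant polynomial-time properties. Theorem 4.7 is in the spirit of Paterson and Hewitt's separation of recursion from iteration [17]. We borrow the coding of registers by prime powers from Minsky [15]. The simulation of an atom by dead ends, in the proof of Theorem 4.5, is a device familiar from variable-free modal logic [7].

### 5.2 Further Work

Theorems 4.5 and 4.8 leave open the non-serial $K45$ states of infinite height. We also do not know whether stratified programs with $K45$ actions suffice on $KD45$ states. Finally, our programs are very slow. It would be useful to find a restriction on recursion that captures the epistemic functions computable in polynomial time.

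## 6 Appendix

**Proof of Lemma 3.5.** All formulas in this proof are plain and over $P_2$, so we may work in $F$ alone. Since $F$ is connected and nonconstant, there is a pair $(a,p)$ for which
$$m=\hat K_ap\wedge\hat K_a\neg p$$
holds somewhere. Take the first such pair in a fixed order, and fix an agent $b\ne a$. Call a world of $F$ *open* if it satisfies $m$. This property is constant on $a$-cells.

The $S5$ action model $N_1$ has nine events.

| Events | Precondition |
|---|---|
| $e_0$ | $\top$ |
| $e_1,\ e_2$ | $m$ |
| $e_3^+,\ e_4^+,\ e_5^+$ | $m\wedge p$ |
| $e_3^-,\ e_4^-,\ e_5^-$ | $m\wedge\neg p$ |

The nonsingleton classes of $a$ are $\{e_0,e_1\}$, $\{e_3^+,e_4^+,e_5^+\}$ and $\{e_3^-,e_4^-,e_5^-\}$. Those of $b$ are $\{e_0,e_3^+,e_3^-\}$ and $\{e_2,e_4^+,e_4^-\}$. The other agents distinguish all events. The model $N_0$ is $N_1$ without $e_5^+$ and $e_5^-$. In both models the actual event is $e_0$.

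Put $F^i=F*N_i$. A world has *type* $j$ if its event has index $j$. The worlds of type 0 form a copy of $F$, and the first projection is the required homomorphism. Each open world has one copy of every available type, and these copies are connected to each other. Every other world has only its copy of type 0. So $F^i$ is connected. Call a world of type 0 open if it is open in $F$. The following statements hold in $F^i$.

(a) $m$ holds exactly at the open worlds of type 0 and at the worlds of types 1 and 2. At types 3, 4 and 5, agent $a$ knows whether $p$.

(b) $\sigma=K_bm$ holds exactly at type 1. A $b$-cell containing a world of type 1 contains no other type. An open world of type 0 has a $b$-neighbour of type 3, and a world of type 2 has one of type 4. All remaining worlds falsify $m$ themselves.

(c) By (a) and (b), $\tau=m\wedge\neg\hat K_a\sigma$ holds exactly at type 2.

(d) Hence $\hat K_b\tau$ holds exactly at types 2 and 4, and $\rho=\hat K_a\hat K_b\tau$ holds exactly at types 2, 3, 4 and 5.

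(e) $\rho\wedge K_b\neg m$ holds exactly at type 5. The $b$-cell of a world of type 2, 3 or 4 contains a world satisfying $m$, while that of a world of type 5 contains only type 5.

So we take $\mathsf{core}=\neg\sigma\wedge\neg\rho$ and $\mathsf{top}=\neg C\neg(\rho\wedge K_b\neg m)$.

It remains to remove the dependence on $(a,p)$. The first pair for which $m$ holds somewhere is selected by finitely many tests $\neg C\neg m$. It is the same pair in $F$ and in $F^i$, because each of these models maps homomorphically to the other. We define the two programs and the two formulas by this case distinction. $\dashv$

Write $F[n]$ for the second factor after $\mathsf{push}_0;\mathsf{push}_1^n$. The worlds of $M\times F$ are the *base worlds* of $M\times F[n]$.

**Lemma 6.1.** *There is a formula $\mathsf{base}$ that is true at the base worlds of every $M\times F[n]$ and false at its other worlds. For every partial computable $\gamma:\mathbb N\to\mathbb N$, there is an $S5$ program $[\gamma]$ that, at a base world, turns $M\times F[2^n]$ into $M\times F[2^{\gamma(n)}]$ and keeps the actual world. It diverges if $\gamma(n)$ is undefined.*

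**Proof.** In $M\times F[n]$, the formula $\mathsf{top}$ says that $n>0$. For fixed $r\ge2$, define
$$\begin{aligned}
\mathsf{base}&=\mathsf{core}\wedge(\mathsf{top}\to\langle\mathsf{pop}\rangle\mathsf{base}),\\
\mathsf{mul}_r&=\mathbf{if}\ \mathsf{top}\ \mathbf{then}\ (\mathsf{pop};\mathsf{mul}_r;\mathsf{push}_1^r)\ \mathbf{else}\ ?\top,\\
\mathsf{div}_r&=\mathbf{if}\ \mathsf{top}\ \mathbf{then}\ (\mathsf{pop}^r;\mathsf{div}_r;\mathsf{push}_1)\ \mathbf{else}\ ?\top,\\
\mathsf{dvd}_r&=\mathsf{top}\to\langle(?\mathsf{top};\mathsf{pop})^r\rangle\mathsf{dvd}_r .
\end{aligned}$$
By Lemma 3.5 and induction on $n$, the formula $\mathsf{base}$ is as required. The same induction shows that, at base worlds, $\mathsf{mul}_r$ replaces $n$ by $rn$, the formula $\mathsf{dvd}_r$ decides whether $r$ divides $n$, and in that case $\mathsf{div}_r$ replaces $n$ by $n/r$.

The function $\gamma$ is computed by a register machine with increments, decrements and zero tests [15]. We may assume that the argument and the value are in the first register, and that the other registers are zero at the start and at the end. Represent the contents $n_1,n_2,\dots$ by $2^{n_1}3^{n_2}\cdots$. The three kinds of instruction are then carried out by $\mathsf{mul}_r$, $\mathsf{div}_r$ and $\neg\mathsf{dvd}_r$ for the appropriate prime $r$. One equation for each instruction gives $[\gamma]$. $\dashv$

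**Proof of Proposition 4.1.** Identify true with 1 and false with 0. At base worlds of $M\times F[2^n]$, a decidable property of $n$ is expressed by $\langle[\gamma]\rangle\mathsf{dvd}_2$, where $\gamma$ is its characteristic function.

Fix an effective numbering of the plain formulas. Let $s_1(n)$ and $s_2(n)$ be the numbers of the immediate subformulas of formula $n$. Define a recursive formula $\mathsf{Ev}$ by finitely many cases, according to the outermost symbol of formula $n$.

| Symbol | Value of $\mathsf{Ev}$ |
|---|---|
| $\top$, or an atom $p$ | $\top$, or $p$ |
| $\neg$ | $\neg\langle[s_1]\rangle\mathsf{Ev}$ |
| $\wedge$ | $\langle[s_1]\rangle\mathsf{Ev}\wedge\langle[s_2]\rangle\mathsf{Ev}$ |
| $K_a$ | $\langle[s_1]\rangle K_a(\mathsf{base}\to\mathsf{Ev})$ |
| $C$ | $\langle[s_1]\rangle C(\mathsf{base}\to\mathsf{Ev})$ |

The base worlds form the submodel $M\times F$. A path between base worlds projects to a path inside $M\times F$, by Lemma 3.5(1). So induction on formula $n$ shows that $\mathsf{Ev}$ terminates at each base world of $M\times F[2^n]$, with the value that formula $n$ has there in $M\times F$.

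Enumerate the product states effectively as $x_0,x_1,\dots$. Let $\kappa(k)$ be the number of $\chi_{x_k}$. The required formula is
$$\big\langle\,\mathsf{push}_0;\ \mathsf{push}_1;\ (\mathbf{while}\ \neg\langle[\kappa]\rangle\mathsf{Ev}\ \mathbf{do}\ [k\mapsto k+1]);\ [k\mapsto\theta(x_k)]\,\big\rangle\,\mathsf{dvd}_2 .$$
At $x$, the loop starts with $k=0$. By (F4) it stops at the least $k$ with $x_k\simeq x$, and $\theta$ agrees on $x_k$ and $x$. Note that the entire evaluation visits product states only. $\dashv$

**Proof of Lemma 4.2.** *Construction.* Add the worlds $g'$ and the cell $v'$ described in part 1. Let $D$ be the greatest depth in $F$. Choose a shortest path $g_1,\dots,g_k$ from the set $v$ to the set of worlds of depth $D$, and let agent $c_i$ link $g_i$ to $g_{i+1}$. By minimality, $c_1\ne a$ and $c_i\ne c_{i+1}$ whenever these agents are defined, and each cell contains at most two worlds of the path.

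For $j\le k$, form a model $G_j$ by adding further new worlds $u_1,\dots,u_j$, where $u_i$ has the valuation of $g_i$. Put $u_1$ into $v'$, make each $\{u_i,u_{i+1}\}$ a $c_i$-cell, and let all other cells of these worlds be singletons. The map $h$ that fixes $F$ and sends $g'$ to $g$ and $u_i$ to $g_i$ is a homomorphism.

Let $d_j$ be the depth of $u_j$ in $G_j$, and choose $j$ with $d_j$ maximal. By (F3), $d_j\ge d_k\ge D$. Take $r\in\{1,2\}$ with $d_j+r\equiv\varepsilon\pmod 2$, and put $L=j+r$. Obtain $F'$ from $G_j$ by continuing the chain with $u_{j+1},\dots,u_L$. These worlds have the valuation of $g_j$, consecutive links belong to different agents, and all their other cells are singletons. Extend $h$ by sending them to $g_j$. Then $F'$ is connected, $h$ is a homomorphism, and part 1 holds.

*The world $u_L$ is the unique deepest world.* The model $F$ embeds in $F'$ by inclusion, and also by the map that replaces each $g\in v$ by $g'$. By (F3), the worlds of $F$ and the worlds $g'$ have depth at most $D$. For $i\le j$, the model $G_i$ is a submodel of $F'$, so $u_i$ has depth at most $d_i\le d_j$. Finally, $u_{j+s}$ has depth $d_j+s$, because the last part of the chain has constant valuation and is attached only through $u_j$.

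*Part 2.* The bit $\varepsilon$ is the parity of the greatest depth. The distance from $u_L$ is $L-i$ for $u_i$, is $L$ for the worlds $g'$, and exceeds $L$ for the worlds of $F$. The worlds $u_2,\dots,u_L$ have at most two neighbours, while $u_1$ has $|v|+1\ge3$. Thus $u_1$ is the nearest world to $u_L$ with at least three neighbours. This determines $L$, and hence $F$.

*$F'$ is contracted.* By (F3), $u_L$ is bisimilar to no other world. So bisimilar worlds have the same distance from $u_L$. It follows that each $u_i$ is alone in its bisimilarity class, and that the set $F$ is closed under bisimilarity. The restriction of bisimilarity to $F$ is therefore a bisimulation of the model $F$, and so it is the identity.

Now let $g,t\in v$, and suppose that $g'$ and $t'$ are bisimilar. For $c\ne a$, the $c$-cell of $g'$ contains $g$. So the $c$-cell of $t'$ contains a world bisimilar to $g$, which must be $g$ itself. Thus $g$ and $t$ have the same cells and the same valuation, and $g=t$ by (F2).

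*Part 3.* Fix a $c$-cell of $F$. The $c$-cells of $F'$ that $h$ maps into it are the cell itself, possibly $v'$, and cells consisting only of worlds $u_i$. At most $2+r\le4$ of the $u_i$ are mapped into it. So there are at most six such cells. Number them by distinct elements of $\{0,\dots,5\}$, giving $0$ to the cell itself.

For $z\in F'$, let $\nu(z)\in E$ list the numbers of its cells. Two worlds $z_1,z_2$ share a $c$-cell exactly when $h(z_1),h(z_2)$ do and $\nu(z_1)_c=\nu(z_2)_c$. By (F2), the map $z\mapsto(h(z),\nu(z))$ is injective. It is therefore an isomorphism onto the update in which $pre(e)$ holds on the set $\{h(z):\nu(z)=e\}$. $\dashv$

**Proof of Proposition 4.3.** Let the argument be $x=(M\times F_0,(w_0,g_0))$. We may assume that both factors are contracted and canonically numbered. Let $\#x$ be the code of this presentation.

*Step 1: a sequence of models.* Go cyclically through the cells of $F_0$, skipping those that are currently singletons, and split each in turn. Use the bit 0 the first time and the bit 1 ever after. This gives a computable sequence $F_0\subset F_1\subset F_2\subset\cdots$ that depends only on $F_0$. From $F_i$ with $i\ge1$ we can recover $i$ and the submodel $F_0$, by applying Lemma 4.2(2) until the bit 0 appears.

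Every cell of $F_0$ is split infinitely often. Indeed, if $\{g\}$ is a singleton cell, then $g$ lies in a larger cell of another agent, and splitting that cell adds a second world to $\{g\}$.

The *versions* of a cell $v$ of $F_0$ are $v$ itself and the cells $v'$ created by splitting it. We claim:

$(*)$ For every $g\in F_0$ and every choice of a version in $F_i$ of each cell of $g$, there is a unique world of $F_i$ that has the valuation of $g$ and lies in the chosen versions.

Existence follows by induction on $i$. If the choice uses the newest version $v'$, take the world for the same choice with $v$ in place of $v'$, and then take its copy in $v'$. Uniqueness is (F2).

Let $\mathsf{start}$ and $\mathsf{step}$ be actions on the frame $E$ with actual event $\vec0$. A precondition of $\mathsf{start}$ contracts the second factor, regards it as $F_0$, and tests membership in the set given by Lemma 4.2(3) for the passage to $F_1$. A precondition of $\mathsf{step}$ contracts the second factor, searches for the $F_0$ and $i\ge1$ that make it isomorphic to $F_i$, and does the same for the passage to $F_{i+1}$. These properties are partial computable and bisimulation-invariant, so Proposition 4.1 expresses them. Thus $\mathsf{start};\mathsf{step}^{i-1}$ turns $x$ into $(M\times F_i,(w_0,g_0))$.

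*Step 2: the loop.* When $f(x)$ is defined, let $(Y,y_0)\simeq f(x)$ and the homomorphism $(h_1,h_2):Y\to M\times F_0$ be computed by Lemma 2.2. Fix a machine for $f$ and a computable pairing bijection $\pi$. Call $i$ *good for $x$* if

- $i=\pi(\#x,t)$ for some $t$ such that the machine halts on $x$ within $t$ steps, and
- every cell of $F_0$ has at least $|Y|$ versions in $F_i$.

This condition is decidable, and a good $i\ge1$ exists exactly when $f(x)$ is defined. Both $x$ and $i$ can be recovered from $(M\times F_i,(w_0,g_0))$. So Proposition 4.1 gives a formula $\mathsf{ready}$ that says, at this state, that $i$ is good for $x$. Our program is
$$\mathsf{start};\ (\mathbf{while}\ \neg\mathsf{ready}\ \mathbf{do}\ \mathsf{step});\ \mathsf{finish}.$$
It diverges if $f(x)$ is undefined. Otherwise the loop ends at a good $i$. At that point $x$, including its actual world, can be computed at *every* world, since the second factor determines $i$ and $i$ determines $\#x$.

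*Step 3: the final action.* For each agent $a$, the map $h_2$ sends a nonempty set $R_a(y)$ into the $a$-cell of $h_2(y)$. Assign to this set a version in $F_i$ of that cell, with distinct versions for distinct sets. If $R_a(y_0)$ is nonempty, give it the original cell. There are enough versions because $i$ is good. We make the assignment by a fixed algorithm.

By $(*)$, there is a unique $g(y)\in F_i$ with the valuation of $h_2(y)$ whose $a$-cell, for each $a$, is

- the version assigned to $R_a(y)$, if $R_a(y)\ne\emptyset$;
- the original $a$-cell of $h_2(y)$, if $R_a(y)=\emptyset$.

In particular, $g(y_0)=g_0$.

Consider the frame on $\{\mathrm{in},\mathrm{out},\mathrm{none}\}^A$ in which $e\rightharpoonup_ae'$ holds exactly when $e_a\ne\mathrm{none}$ and $e'_a=\mathrm{in}$. It is $K45$. Define $e(y)_a$ to be $\mathrm{none}$ if $R_a(y)=\emptyset$, to be $\mathrm{in}$ if $y\in R_a(y)$, and to be $\mathrm{out}$ otherwise.

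Let $pre(e)$ say that the present world is bisimilar to $(h_1(y),g(y))$ for some $y$ with $e(y)=e$, where all these data are computed from $i$. Proposition 4.1 expresses this, and the formula terminates at all worlds of the current state. Since both factors are contracted, bisimilarity here is equality. The program $\mathsf{finish}$ executes this action model with actual event $e(y_0)$, which it selects by finitely many further tests from Proposition 4.1.

Put $\eta(y)=(h_1(y),g(y),e(y))$. Every world of the result has this form, and $\eta(y_0)$ is the actual one. We show that the graph of $\eta$ is a bisimulation. It preserves valuations by construction.

*Forth.* Let $y\rightharpoonup_ay'$. Then $h_1(y)\rightharpoonup_ah_1(y')$. By (1), $y'\in R_a(y')=R_a(y)$. So $g(y)$ and $g(y')$ share their $a$-cell, $e(y)_a\ne\mathrm{none}$, and $e(y')_a=\mathrm{in}$. Hence $\eta(y)\rightharpoonup_a\eta(y')$.

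*Back.* Let $\eta(y)\rightharpoonup_a\eta(y')$. The third coordinate gives $R_a(y)\neq\emptyset$ and $y'\in R_a(y')$. The second shows that $R_a(y)$ and $R_a(y')$ were assigned the same version. So these sets are equal, and $y\rightharpoonup_ay'$.

The result is therefore bisimilar to $f(x)$. If $P_1=\emptyset$ and $f(x)$ is $S5$, then $M$ is a single reflexive world and $Y$ is $S5$. Only the event $(\mathrm{in},\dots,\mathrm{in})$ is then needed, and $\mathsf{finish}$ is a public announcement.

*Step 4: one recursion.* The program constructed so far consists of a main body $\beta_0$ and finitely many equations $X_j=\beta_j$ for $1\le j\le n$, with no $\mu$ in any $\beta_j$. Every state before the result of $\mathsf{finish}$ is a product state, so every call of an $X_j$ is made at a product state.

Obtain $\beta'_j$ from $\beta_j$ by replacing each $X_l$ with $\mathsf{push}_0;\mathsf{push}_1^l;X$. Put
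$$\Delta_n=\mathsf{pop};\beta'_n,\qquad \Delta_j=\mathbf{if}\ \mathsf{top}\ \mathbf{then}\ (\mathsf{pop};\Delta_{j+1})\ \mathbf{else}\ (\mathsf{pop};\beta'_j)\quad(j<n).$$
By Lemma 3.5, after $\mathsf{push}_0;\mathsf{push}_1^l$ the program $\Delta_0$ restores the previous state and runs $\beta'_l$. So $\mathsf{push}_0;\mu X.\Delta_0$ simulates the original program call by call. $\dashv$

**Proof of Theorem 4.5.** One direction is Proposition 3.3. For the other, let $f$ be a computable epistemic function on $KD45$ states. Take $P_1=P$ and $P_2=\{q\}$, where $q$ is a new atom that we will eliminate. Let $f'(M\times F,(w,g))$ be $f(M,w)$, with $q$ given everywhere the value it has at $g$. Since $F$ is reflexive, $f'$ is a computable epistemic function on product states. Let $\alpha$ be its program from Proposition 4.3.

Fix agents $a\ne b$. Say that a state $H$ over $P$ *represents* a $KD45$ state $H^\circ$ over $P\cup\{q\}$ if the following conditions hold.

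- With $q$ forgotten, $H^\circ$ is a submodel of $H$ with the same actual world.
- The other worlds of $H$, called *marks*, have incoming and outgoing arrows for agent $b$ only.
- $q$ holds at a world of $H^\circ$ exactly when that world has a mark among its $b$-successors.

The formula $\mathsf{mark}=K_a\neg\top$ then holds exactly at the marks. By transitivity, any path between worlds of $H^\circ$ can be shortened so that it avoids marks.

Define a translation $\dagger$ by
$$q^\dagger=\hat K_b\mathsf{mark},\qquad(K_c\varphi)^\dagger=K_c(\mathsf{mark}\vee\varphi^\dagger),\qquad(C\varphi)^\dagger=C(\mathsf{mark}\vee\varphi^\dagger).$$
A precondition $\varphi$ of the final action becomes $\neg\mathsf{mark}\wedge\varphi^\dagger$. Every other precondition $\varphi$ becomes $\mathsf{mark}\vee\varphi^\dagger$. The translation commutes with the remaining constructs, and adds no $\mu$.

Suppose that $H$ represents $H^\circ$, that $N$ is $S5$, and that the state $H^\circ*N$ is serial. Suppose also that the translated preconditions have the original values on $H^\circ$. Then $H*N^\dagger$ represents $H^\circ*N$. Its additional worlds are the pairs $(u,e)$ with $u$ a mark, and these have $b$-arrows only. Since $N$ is reflexive, $(z,e)$ has such a $b$-successor exactly when $z$ has a mark as a $b$-successor.

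Before its final action, the evaluation of $\alpha$ uses only $S5$ actions and serial states. So the evaluation of $\alpha^\dagger$ on a representing state follows it step by step, and diverges exactly when it does. The final action deletes the marks and gives the result of $\alpha$ with $q$ forgotten.

It remains to create a representation. Let $I$ have three events $g_0,g_1,u$, all with precondition $\top$. Agent $b$ has the classes $\{g_0\}$ and $\{g_1,u\}$. Every other agent has the relation $\{g_0,g_1\}^2$. This action model is $K45$. Let $F_0$ be its subframe on $\{g_0,g_1\}$, with $q$ true at $g_1$ only. Then $F_0$ is a connected nonconstant $S5$ model, and for serial $M$ the update $M*I$ represents $M\times F_0$. Therefore $(I,g_0);\alpha^\dagger$ computes $f$. $\dashv$

**Proof of Corollary 4.6.** For part 1, let $f_n(x)$ be the output of the $n$th Turing machine on the canonical contraction of $x$, provided that this output is an $S5$ refinement of $x$. Otherwise let it be undefined. Up to bisimilarity, every function in question is some $f_n$.

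Let $x[n]$ be the result of $\mathsf{push}_0;\mathsf{push}_1^n$ on a nonconstant $x$. By Lemma 3.5, the bisimilarity class of $x[n]$ determines $n$ and the class of $x$. Also, $x$ is a refinement of $x[n]$. So the function that searches for $x$ and $n$ with $x[n]$ bisimilar to its argument, and returns $f_n(x)$, is a computable epistemic function. Let $U$ be its program from Theorem 4.4.

For part 2, send a nonconstant state with contraction $(F_0,g_0)$ to $(F_i,g_0)$, where $i=\gamma(|F_0|)$ and $F_i$ is as in the proof of Proposition 4.3. Leave constant states unchanged. The model $F_i$ is contracted, has more than $i$ worlds, and maps homomorphically onto $F_0$. Apply Theorem 4.4. $\dashv$

**Proof of Theorem 4.7.** Call two neighbours in an $S5$ model a *$k$-pair* if both have depth greater than $k$. Call a formula *$k$-blind* if it has the same outcome (true, false or divergence) at the two worlds of every $k$-pair. A $k$-blind formula is also $k'$-blind for every $k'\ge k$.

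Suppose that all outermost formulas of a stratified $S5$ program $\alpha$ are $k$-blind. Since they are closed, unfolding $\mu$ does not change them. Run $\alpha$ at the two worlds $w,w'$ of a $k$-pair. Tests agree in the two runs. An action evaluates its preconditions on the same model in both runs. If it succeeds in one, it succeeds in the other, and $(w,e),(w',e)$ is again a $k$-pair by (F3). Hence both runs diverge, or both fail, or they return the two worlds of a $k$-pair.

We now show, by induction on length, that every formula occurring in a stratified $S5$ program is $k$-blind for some $k$.

- Atoms are 1-blind, and the Boolean cases are immediate.
- $C\varphi$ has the same outcome throughout a connected model.
- The case $\langle\alpha\rangle\varphi$ follows from the previous paragraph.
- Let $\varphi$ be $k$-blind and let $w$ have depth greater than $k+1$. Then $w$ forms a $k$-pair with each of its neighbours, so $K_a\varphi$ and $\varphi$ have the same outcome at $w$. Thus $K_a\varphi$ is $(k+1)$-blind.

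So for each stratified $S5$ program there is a $k$ such that the program returns a state at both worlds of a $k$-pair or at neither. Take a chain $w_0,\dots,w_{k+2}$ whose links alternate between two agents, with $p$ true only at $w_0$ and all other atoms false. Then $w_{k+1},w_{k+2}$ is a $k$-pair with depths $k+1$ and $k+2$. The given function is defined at exactly one of these worlds. $\dashv$

**Proof of Theorem 4.8.** We first show that there are finitely many states of height at most $n$, up to bisimilarity. Let the *rank* of $R_a(w)$ be the greatest length of an alternating path from $w$ that begins with an $a$-step, or 0 if the set is empty. If $u\in R_a(w)$, then $R_a(u)=R_a(w)$, and $R_c(u)$ has smaller rank for every $c\ne a$. So, up to bisimilarity, $R_a(w)$ is determined by the set of tuples that list the valuation of a member and its successor sets for the other agents. By induction there are finitely many possibilities of each rank. A world is determined up to bisimilarity by its valuation and its successor sets, and the claim follows.

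Neither an update nor a move to a reachable world increases height. Unfolding a given program produces only finitely many closed formulas and programs. So if we contract after each step, an evaluation at a state of finite height involves only finitely many pairs of an expression and a state. Each evaluation has finitely many immediate subevaluations. It therefore diverges exactly when some pair is called again inside its own evaluation. We run the evaluation until it ends or such a repetition occurs, and this decides the question.

Height is computable and invariant under bisimilarity. Every finite height $n$ occurs: take an alternating chain $w_0\rightharpoonup_aw_1\rightharpoonup_b\cdots w_n$, and give each $w_j$ with $j>0$ a loop for the agent by which it is entered. Now restrict the identity function to the states whose height lies in a fixed computably enumerable, undecidable subset of $\mathbb N$. This is a computable epistemic function, and no program computes it. $\dashv$
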